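# On the Amount of Gene Tree Error That Maximum Pseudo-Likelihood Species Tree Estimation Can Tolerate

Claude

*Autonomous unpublished manuscript*

**Abstract.—** MP-EST estimates a species tree by fitting coalescent probabilities to rooted triplet frequencies. Roch and Warnow proved robustness to gene tree error, under a strict clock, for a relaxed version in which every triplet has its own path length. We ask what is lost by requiring, as MP-EST does, that path lengths add up along the tree. We show that the exact optimum can have the wrong topology even when the most frequent triplet is correct for every three taxa, and we determine the worst-case tolerance. On $n$ taxa, the fraction of arbitrary errors per triplet that is always tolerated lies between $1/(3n)$ and $6/n$. If gene trees follow the multi-species coalescent, except that a fraction $\epsilon$ are uninformative and resolved without bias, the minimum branch length that guarantees recovery is $\frac12\log(1+\epsilon n)+O(1)$ coalescent units. Finally, under the Jukes–Cantor model with a strict clock, MP-EST is positively misleading on some five-taxon tree for every sequence length and every label-symmetric, triplet-faithful estimator applied to three sequences at a time. [gene tree estimation error; MP-EST; multi-species coalescent; pseudo-likelihood; statistical consistency; triplet unanimity]

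---

Summary methods infer a species tree from gene trees, which may disagree because of incomplete lineage sorting. Among the most widely used is MP-EST (Liu et al. 2010). It chooses the species tree and branch lengths whose rooted triplet probabilities best fit the observed frequencies. Given true gene trees, it is statistically consistent under the multi-species coalescent. In practice its input contains gene tree estimation error (GTEE).

Roch and Warnow (2015) isolated a property that protects a summary method from such error. A method has *triplet unanimity* if it returns the species tree whenever the species tree's triplet is the most frequent one for every three taxa. Under a strict molecular clock, they showed that such methods are consistent at every sequence length when triplets are estimated in a suitable way. Rooted triplet consensus (Ewing et al. 2008; Degnan et al. 2009) has the property. To obtain it for pseudo-likelihood, they introduced Topological MP-EST, which fits a separate path length to each set of three taxa. They left the robustness of MP-EST itself open.

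Later negative results concern biased gene trees. Roch et al. (2019) proved that, for any fixed sequence length, long-branch attraction can make a wrong quartet the most frequent maximum likelihood gene tree. Their examples violate the clock. Liu et al. (2023) studied a related bias. For error without bias, the evidence has been more reassuring. The simulations of Xi et al. (2015) suggested that adding genes overcomes minimally informative loci unless gene tree estimation is biased. It is also known from data and simulation that GTEE shortens estimated coalescent branch lengths (Sayyari and Mirarab 2016) and that MP-EST is sensitive to mis-rooted gene trees (Simmons and Gatesy 2015). We know of no theorem on whether MP-EST can fail when every dominant triplet is right.

Here we ask whether the relaxation in Topological MP-EST was necessary, and how much error can be tolerated without it. All results concern the exact optimum of the pseudo-likelihood, with $n$ taxa and one allele per taxon.

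- **Arbitrary error (Theorem 1).** MP-EST returns a tree whenever each of its triplets has frequency at least $1-1/(3n)$. This is best possible up to the constant. For instance, with 100 taxa, MP-EST can reject a tree that is identical to 94 of 100 gene trees, when the other six differ from it only in the position of one taxon.

- **Uninformative genes (Theorem 2).** Suppose that a fraction $\epsilon$ of genes give each triplet probability $1/3$, and the others give true gene trees. MP-EST is consistent if all internal branches have length at least $f$ coalescent units, where $e^f\ge\max\{200,24\sqrt{\epsilon n}\}$. If $e^f\le\sqrt{\epsilon n}/20$, it can miss $\lfloor ne^{-f}/17\rfloor$ clades of such a tree.

- **Finite sequences (Theorem 3).** Under the Jukes–Cantor model with a strict clock, MP-EST fails on some five-taxon tree at every sequence length. This holds for every label-symmetric three-taxon estimator that favors the true triplet, including those for which Roch and Warnow proved Topological MP-EST consistent. Corollary 1 gives a failure with gene trees estimated on all taxa at once, when loci are long and some evolve slowly.

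The cause is that error destroys additivity. Uninformative genes cap the frequency of a correct triplet at $1-2\epsilon/3$, so a long path appears shorter than the sum of its parts. Each distant taxon then supplies triplets that pull all pairs in a clade toward the same depth. The comparatively few triplets inside the clade resist, and the best compromise may lie on another topology. Susko et al. (2004) found a similar effect for distance methods applied to nonlinearly distorted distances. Our main tool is a set of balance equations that every optimum satisfies, whatever its topology.

## RECOMMENDATIONS

Resolving uninformative gene trees at random does not change the limiting output of a method with triplet unanimity. It can change that of MP-EST, and not only in extreme conditions. We give an example with 50 taxa, 10% uninformative genes, and a branch of 0.05 coalescent units. Adding genes does not remove the error, and adding taxa far from the affected clade can create it.

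We therefore suggest comparing an MP-EST tree with the dominant triplets. If these are well supported and compatible with a different tree, the higher pseudo-likelihood should not settle the disagreement. Choosing the topology by a method with triplet unanimity, and fitting branch lengths afterward, avoids the failures described here.

These are worst-case results with unoptimized constants. They do not show how often the problem arises in real data or how a heuristic search behaves. When $\epsilon n$ is small, we bound the critical branch length below by a multiple of $\epsilon n$ (for $n\ge6$) but above only by a constant. Its order in that range remains open.

## THEORETICAL RESULTS

### Triplet Frequencies and MP-EST

*Trees and triplets.—* Trees are rooted and have a common set of $n\ge4$ leaves. A *clade* is the set of leaves below a vertex; singletons and the full set are included. A *triplet array* $p$ assigns to every three taxa $x,y,z$ a probability distribution on $xy|z$, $xz|y$, and $yz|x$.

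A tree $T$ with internal branch lengths in $[0,\infty]$ defines an array $q=q_T$. If $T$ displays $xy|z$ with an internal path of length $\omega$, then

$$q(xy|z)=1-\tfrac23e^{-\omega},\qquad q(xz|y)=q(yz|x)=\tfrac13e^{-\omega}.$$

If $T$ leaves the three taxa unresolved, all three values are $1/3$. These are the triplet probabilities under the multi-species coalescent (Pamilo and Nei 1988).

*The criterion.—* Given $p$, MP-EST maximizes the score

$$\sum_t p(t)\log q_T(t)$$

over binary topologies and branch lengths. The sum is over all triplets, and $0\log0=0$. Let $M(T;p)$ be the maximum for a fixed topology $T$, which is attained by compactness. A binary topology is *optimal* if it maximizes $M(\cdot\,;p)$.

Let $S$ be the binary species tree. MP-EST *recovers* $S$ from $p$ if $S$ is the only optimal topology. It is *misled* if $S$ is not optimal.

*Consistency.—* The function $M(T;\cdot)$ is a bounded supremum of linear functions. It is therefore convex, and continuous at arrays with positive entries. A topology that is not optimal at such an array is not optimal at nearby arrays either. We refer to this fact as *continuity*.

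Suppose that genes are independent and identically distributed, with a positive array $p$ of estimated triplet probabilities. By the law of large numbers, recovery from $p$ implies statistical consistency. If MP-EST is misled by $p$, its probability of returning $S$ tends to zero, and we call it *positively misleading*.

### Conditions Satisfied by an Optimum

*Residuals.—* A *best fit* is a maximizer of the score with its zero-length branches contracted. Every optimal topology refines a best fit.

Fix a tree $T$ with branch lengths. If $T$ displays $xy|z$, or leaves these taxa unresolved, define the *residual*

$$r(xy|z)=\frac{p(xy|z)}{q(xy|z)}-1.$$

The denominator lies in $[1/3,1]$. For disjoint sets $P,Q,W$, let $r(PP|W)$ be the sum of the residuals over unordered pairs in $P$ and $z\in W$. Let $r(PQ|W)$ be the sum over $x\in P$, $y\in Q$, and $z\in W$.

Call a set *admissible* if it is a union of child clades of one vertex of $T$. Every clade of $T$, or of a refinement of $T$, is admissible. For an admissible set $C$, put $D(C)=r(CC|C^{\mathsf c})$.

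**Lemma 1** (Balance). *If $T$ is a best fit, then $D(C)=0$ for every admissible set $C$.*

*Proof.* Three taxa with triplet $xy|z$ contribute $p\log q-(1-p)\omega$ to the score, up to a constant, where $p=p(xy|z)$ and $q=q(xy|z)$. Since $dq/d\omega=1-q$, the derivative is $p/q-1$. If $\omega=\infty$, finiteness of the score forces $p=q=1$, so the residual is zero.

Thus $D(C)$ is the derivative of the score in the length of the branch above $C$, which we insert with length zero if it is absent. If that branch is infinite, every term of $D(C)$ vanishes. Optimality gives $D(C)=0$ for clades of $T$, and $D(C)\le0$ for other admissible sets.

Let $C_1,\dots,C_j$ be some of the child clades of one vertex, with $j\ge2$ and union $C$. Then

$$\sum_{i<i'}D(C_i\cup C_{i'})=D(C)+(j-2)\sum_iD(C_i).\tag{1}$$

To check this, count the occurrences of $r(xy|z)$. If $x,y$ lie in the same $C_i$, it occurs $j-1$ times on each side when $z\notin C$, and $j-2$ times when $z\in C\setminus C_i$. If $x,y$ lie in different sets and $z\notin C$, it occurs once on each side. The remaining terms on the left come in threes, from unresolved triples, and each three sum to zero.

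Apply (1) to all the children. The right side is zero, so every nonpositive term on the left is zero. Applying (1) to any subset of the children now gives $D(C)=0$. ∎

In particular, if $B$ and $C$ are disjoint and $B$, $C$, $B\cup C$ are admissible, then $D(B\cup C)-D(B)-D(C)=0$. This reads

$$r\big(BC\,|\,(B\cup C)^{\mathsf c}\big)=r(BB|C)+r(CC|B).\tag{2}$$

*An optimum with the wrong topology.—* Both positive results use the following construction. Suppose that a best fit $T$ has a topology other than $S$. Descending from the root, we find a common clade $K$ whose two child clades $K',K''$ in $S$ are not both clades of $T$. Say that a pair *straddles* if it has one member in each of $K'$ and $K''$.

Take a minimal clade of $T$ inside $K$ that contains a straddling pair, and let $v$ be its vertex. Each child clade of $v$ lies in $K'$ or in $K''$. Choose child clades $B\subseteq K'$ and $C\subseteq K''$. The set $E=K\setminus(B\cup C)$ is nonempty, by the choice of $K$. Let $A_1,A_2,\dots$ be the maximal clades of $T$ contained in $E$. Write

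$$k=|K|,\quad b=|B|,\quad c=|C|,\quad a_i=|A_i|,\quad a=|E|=\sum_i a_i.$$

The *parts* $B,C,A_1,A_2,\dots$ partition $K$. The parent of each part is $v$ or an ancestor of $v$. Let $N$ be the set of pairs whose members lie in different parts. For $x_0\in B$ and $y_0\in C$, the shape of $T$ gives

$$q(xy|z)\le q(x_0y_0|z)\qquad(xy\in N,\ z\notin K),\tag{3}$$

$$q(xx'|z)\ge q(xx'|y_0)\qquad(x,x'\in B,\ z\notin B).\tag{4}$$

Inequality (4) also holds with the roles of $B$ and $C$ exchanged.

For a part $P$, define

$$w_P=\frac{|P|(k-|P|)}{|N|},\qquad \theta_P=\frac{r(PP|K\setminus P)}{|P|(k-|P|)}.$$

We write $w_i,\theta_i$ when $P=A_i$. Note that $\theta_P$ is $(|P|-1)/2$ times the mean of the residuals in its numerator, and is zero for a singleton. The weights satisfy

$$0<w_P\le1,\qquad \sum_Pw_P=2,\qquad 1-w_B\le\frac ab,\qquad 1-w_C\le\frac ac.\tag{5}$$

For the third statement, every pair in $N$ that avoids $B$ meets $E$. There are at most $a(k-b)$ such pairs, whereas $|N|\ge b(k-b)$. The fourth is symmetric.

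For a pair in $K$, let $F(xy)=\sum_{z\notin K}r(xy|z)$. Let $F_N$ and $F_0$ be the means of $F$ over $N$ and over $B\times C$, respectively. Finally, put

$$\beta=\frac{r(BB|C)}{bc},\qquad \gamma=\frac{r(CC|B)}{bc},\qquad G=-\frac{r(BC|E)}{bc}.$$

**Lemma 2.** *With this notation, $F_0=G+\beta+\gamma$ and*

$$\sum_iw_i\theta_i=(F_N-F_0)+G+(\beta-w_B\theta_B)+(\gamma-w_C\theta_C).\tag{6}$$

*Proof.* The first identity is (2). Balance for a part $P$ says that $F$ sums to $-r(PP|K\setminus P)$ over the pairs in $P$. Balance for $K$ says that $F$ sums to zero over all pairs in $K$. Hence $F_N=\sum_Pw_P\theta_P$, and (6) follows. ∎

### Arbitrary Error

Triplet unanimity asks only for a plurality in favor of each correct triplet. In the worst case, MP-EST needs all but a fraction of order $1/n$.

**Theorem 1** (Tolerance to arbitrary error). *Let $S$ be a binary tree on $n$ taxa.*

*(i) If $p(t)\ge1-1/(3n)$ for every triplet $t$ of $S$, then MP-EST recovers $S$ from $p$.*

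*(ii) Suppose that $\{1,2\}$ and $\{1,2,3\}$ are clades of $S$. Form $S'$ by making taxon 2 the sister of all other taxa. If a fraction $\delta>6/(n+6)$ of the gene trees equal $S'$ and the rest equal $S$, then MP-EST is misled.*

*Proof.* (i) Let $\delta=1/(3n)$, and suppose that a best fit differs from $S$. We bound the terms of (6).

All residuals are at most 2, so $\theta_i\le a_i-1$. The left side is therefore at most $a-1$.

The triplets in (3) belong to $S$, so their frequencies differ by at most $\delta$. Thus $r(xy|z)\ge r(x_0y_0|z)-3\delta$, and $F_N-F_0\ge-3\delta(n-k)$.

The triplets in $G$ do not belong to $S$. Their residuals are at most $3\delta-1$, so $G\ge(1-3\delta)a$.

In (4), the triplet $xx'|y_0$ belongs to $S$. Hence $r(xx'|y_0)\ge-\delta$ and $r(xx'|z)\le r(xx'|y_0)+3\delta$. It follows that $\beta\ge-\delta b/2$ and $\theta_B\le\beta+3\delta b/2$. Therefore $\beta-w_B\theta_B\ge-3\delta b/2$, and likewise for $C$.

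Substituting in (6) gives

$$a-1\ \ge\ a-3\delta\Big(n-k+a+\frac{b+c}2\Big)\ >\ a-3\delta n=a-1,$$

a contradiction.

(ii) Suppose that $S$ refines a best fit. For pairs in $\{1,2,3\}$, let $F(xy)$ be the sum of $r(xy|z)$ over the other $n-3$ taxa. Put $r=r(12|3)$, so that $r\le2-3\delta$. Lemma 1 gives

$$F(12)=-r,\qquad F(13)+F(23)=r.$$

For each of the other taxa $z$, we have

$$p(13|z)=1,\qquad p(12|z)=p(23|z)=1-\delta,\qquad q(12|z)\ge q(13|z)=q(23|z).$$

Thus $F(23)\ge F(12)$ and $F(13)\ge F(23)+\delta(n-3)$. Combining these yields $\delta(n-3)\le3r\le6-9\delta$, that is, $\delta\le6/(n+6)$. ∎

### Uninformative Genes

We now consider error that favors no topology. With probability $\sigma=1-\epsilon$, a gene tree is drawn from the multi-species coalescent on $S$. Otherwise it is drawn from a distribution on binary trees that is invariant under relabeling. The triplet array is

$$p_{S,\epsilon}=\sigma q_S+\epsilon/3.$$

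The triplets of $S$ are strictly dominant. Every method with triplet unanimity is therefore consistent, for all positive branch lengths.

**Theorem 2** (Critical branch length). *Let $0<\epsilon<1$ and $f>0$.*

*(i) If $e^f\ge\max\{200,24\sqrt{\epsilon n}\}$, then MP-EST recovers $S$ from $p_{S,\epsilon}$ for every binary $n$-taxon species tree whose internal branch lengths are at least $f$.*

*(ii) If $e^f\le\sqrt{\epsilon n}/20$, there is a binary $n$-taxon species tree $S$, with finite internal branch lengths of at least $f$, such that every optimal topology for $p_{S,\epsilon}$ misses at least $\lfloor ne^{-f}/17\rfloor\ge1$ clades of $S$.*

*Consequently, the infimum $f^*(n,\epsilon)$ of the lower bounds on branch length that guarantee recovery satisfies*

$$\left|f^*(n,\epsilon)-\tfrac12\log(1+\epsilon n)\right|\le\log200.$$

Throughout this section, write $\lambda=e^{-f}$ and $p^*=1-2\epsilon/3=(1+2\sigma)/3$. Every entry of $p=p_{S,\epsilon}$ is at most $p^*$, so every residual is at most $2\sigma$. Since $p$ is positive, best fits have finite branch lengths.

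*Proof of (i).* Triplets of $S$ have probability at least $p^*-2\sigma\lambda/3$. Other triplets have probability at most $(1-\sigma(1-\lambda))/3$. Suppose that a best fit $T$ differs from $S$, and use the notation of Lemma 2. We show that some part is large and has very short fitted paths, and then that the taxa outside $K$ cannot balance it.

*Step 1: Bounding the terms of (6).* For $z\notin K$, the probability $p(xy|z)$ is the same for all straddling pairs and is no smaller for other pairs in $K$. By (3), $F_N\ge F_0$. Also $G\ge\sigma(1-\lambda)a$.

Let $x,x'\in B$ and $y_0\in C$. For $z\in K\setminus B$ we have $p(xx'|z)\le p(xx'|y_0)$, because $B\subseteq K'$ and $y_0\in K''$. By (4), $\theta_B\le\beta$.

For every $z\notin B$, (4) and the bounds on $p$ give $r(xx'|z)\le r(xx'|y_0)+2\sigma\lambda$. Summing and using $D(B)=0$ gives $\beta\ge-\sigma\lambda b$. By (5),

$$\beta-w_B\theta_B\ge(1-w_B)\beta\ge-\sigma\lambda a.$$

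The same bounds hold for $C$. Lemma 2 now yields

$$\sum_iw_i\theta_i\ge\sigma(1-3\lambda)a,\qquad F_0\ge\sigma(1-\lambda)a-\sigma\lambda(b+c).\tag{7}$$

*Step 2: One part is large and has nearly maximal residuals.* Let $A=A_1$ be the largest of the $A_i$. Since $\theta_i\le\sigma(a_i-1)$ and $\sum_iw_i\le2$, inequality (7) forces $a_1\ge2$ and $a_1\ge(1-3\lambda)a/2$. Moreover,

$$\sum_iw_i\theta_i\le\max\{\theta_1,0\}+\sigma(a-a_1).$$

As $\lambda\le1/200$, it follows that $\theta_1\ge\sigma(a_1-3\lambda a)>0$.

Write the mean residual in $r(AA|K\setminus A)$ as $2\sigma(1-\eta)$. Then $0\le\eta<1$ and $\theta_1=\sigma(a_1-1)(1-\eta)$. The bound on $\theta_1$ becomes $1+\eta(a_1-1)\le3\lambda a$. Therefore

$$a\ge\frac1{3\lambda},\qquad \eta\le\frac{3\lambda a}{a_1}\le7\lambda.\tag{8}$$

In particular, $a_1\ge3$.

*Step 3: Fitted paths in that part are short.* Measure depth from the root of $T$. For a pair $xx'$ in $A$, let $d$ be the depth of its most recent common ancestor minus the depth of $v$. Put $\tau=1-e^{-\max\{d,0\}}$.

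For $z\in K\setminus A$, the common ancestor of $x$ and $z$ is no deeper than $v$. Hence $q(xx'|z)\ge(1+2\tau)/3$, and

$$r(xx'|z)\le\frac{1+2\sigma}{1+2\tau}-1\le2\sigma-\frac{2\tau}3.$$

Let a bar denote the mean over pairs in $A$. By (8),

$$\bar\tau\le3\sigma\eta\le21\sigma\lambda.\tag{9}$$

*Step 4: The contribution of taxa outside $K$.* Fix $z\notin K$. Let $p_z,q_z,r_z$ be the common values of $p,q,r$ on the triplets $x_0y_0|z$ with $x_0\in B$ and $y_0\in C$. Write $1-p_z=2\epsilon/3+m_z$, where $m_z\ge0$.

For a pair $xx'$ in $A$, let $\chi=0$ if it straddles and $\chi=1$ otherwise. When $\chi=1$, the internal path of $xx'|z$ in $S$ exceeds that of $x_0y_0|z$ by at least $f$. Thus, in either case,

$$p(xx'|z)\ge p_z+(1-\lambda)\chi m_z,\qquad q(xx'|z)\le q_z+\tau(1-q_z).$$

Use $1/(q+h)\ge1/q-h/q^2$, together with $p(xx'|z)\le1$ and $q_z\ge1/3$, to obtain

$$r(xx'|z)\ge r_z+(1-\lambda)\chi\frac{m_z}{q_z}-3\tau\frac{1-q_z}{q_z}.$$

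The last fraction satisfies

$$\frac{1-q_z}{q_z}=r_z+\frac{1-p_z}{q_z}\le r_z+2\epsilon+\frac{m_z}{q_z}.$$

Summing over $z$ and averaging over pairs in $A$ gives

$$\bar F\ge(1-3\bar\tau)F_0+\big((1-\lambda)\bar\chi-3\bar\tau\big)\sum_{z\notin K}\frac{m_z}{q_z}-6\bar\tau\epsilon n.\tag{10}$$

Among any three taxa of $A$, some pair does not straddle, so $\bar\chi\ge1/3$. By (9), $3\bar\tau\le0.315<(1-\lambda)/3$. The middle term of (10) is therefore nonnegative.

On the other hand, $D(A)=0$ gives

$$\bar F=-2\sigma(1-\eta)(k-a_1)\le-\sigma(b+c).$$

Combining this with (7)–(10),

$$126\,\sigma\lambda\epsilon n\ \ge\ 6\bar\tau\epsilon n\ \ge\ (1-3\bar\tau)(1-\lambda)\sigma a\ \ge\ \frac{2\sigma a}3\ \ge\ \frac{2\sigma}{9\lambda}.$$

Hence $\lambda^2\epsilon n\ge1/567$. The hypothesis gives $\lambda^2\epsilon n\le1/576$, a contradiction. ∎

For the converse, we give a configuration that MP-EST misestimates wherever it occurs in the species tree.

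**Lemma 3.** *Suppose that $S$ has clades $A$, $B$, $J=A\cup B$, and $I=J\cup\{z_0\}$, where $A$ and $B$ are disjoint, $|A|=|B|=a\ge2$, and $|I|=2a+1<n$. Let the branch above $J$ have length $f$, and let those above $A$, $B$, and $I$ be infinite. Put*

$$\rho=2\sigma(1-\lambda)\frac{a+2}{a-1},\qquad \Lambda=\frac{2\epsilon}3(n-2a-1).$$

*If*

$$(2\sigma-\rho)\Lambda>4a\rho(1+\rho),\tag{11}$$

*then no optimal topology for $p_{S,\epsilon}$ contains all four clades. The same holds when the three infinite lengths are replaced by sufficiently large finite ones.*

*Proof.* The last assertion follows by continuity. Suppose that an optimal topology contains all four clades, and give it its optimal branch lengths. Lemma 1 applies to each of its clades.

For pairs in $I$, put $F(xy)=\sum_{z\notin I}r(xy|z)$. Every triplet in these sums has probability $p^*$. Thus $F$ has a common value $F_1$ on $A\times B$ and a common value $F_2$ on $J\times\{z_0\}$, and $F_1\le F_2$.

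The residuals $r(xy|z_0)$ with $x\in A$ and $y\in B$ have a common value $r_0\le2\sigma(1-\lambda)$.

Call a pair *inner* if it lies within $A$ or within $B$. There are $a(a-1)$ inner pairs, and a bar now denotes the mean over them. For an inner pair $xx'$, choose $y$ in the other of these two clades and write $r=r(xx'|y)$. Then $r(xx'|z_0)\le r$, since both triplets have probability $p^*$.

Apply (2) to $A,B$ and then to $J,\{z_0\}$. This gives

$$F_1=(a-1)\bar r-r_0,\qquad 2F_2\le(a-1)\bar r+ar_0.$$

Since $F_1\le F_2$, we get $(a-1)\bar r\le(a+2)r_0$. Consequently,

$$\bar r\le\rho,\qquad F_1\le(a+1)r_0\le(a-1)\rho.$$

Also, $D(A)+D(B)=0$ gives $\bar F\ge-(a+1)\bar r\ge-(a+1)\rho$.

For every pair in $I$,

$$F(xy)+\Lambda=p^*\sum_{z\notin I}\frac{1-q(xy|z)}{q(xy|z)}.$$

For an inner pair, let $\omega$ be the fitted internal path length of $xx'|y$, and put $\tau=1-e^{-\omega}$. Passing from a pair in $A\times B$ to $xx'$ multiplies each numerator above by $1-\tau$ and does not decrease the denominator. Hence

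$$\Lambda-(a+1)\rho\ \le\ \bar F+\Lambda\ \le\ (1-\bar\tau)\big(\Lambda+(a-1)\rho\big),$$

and so $\bar\tau\le2a\rho/\Lambda$.

Finally, $1+r=(1+2\sigma)/(1+2\tau)$. Jensen's inequality gives $1+\rho\ge(1+2\sigma)/(1+2\bar\tau)$. Therefore

$$2\sigma-\rho\le2\bar\tau(1+\rho)\le\frac{4a\rho(1+\rho)}{\Lambda},$$

contrary to (11). ∎

*Proof of Theorem 2(ii).* Take $a=\lceil6/\lambda\rceil+1\le8/\lambda$. Then

$$\rho\le2\sigma(1-\lambda)(1+\lambda/2)\le2\sigma-\sigma\lambda.$$

By hypothesis $\epsilon n\ge400/\lambda^2$, and $2a+1\le17/\lambda$. Thus $\Lambda\ge255/\lambda^2$. The left side of (11) is at least $255\sigma/\lambda$, and the right side is at most $24a\sigma\le192\sigma/\lambda$.

Choose $S$ to contain $\lfloor n/(2a+1)\rfloor\ge\lfloor n\lambda/17\rfloor$ disjoint copies of the configuration in Lemma 3. Give all unspecified internal branches length $f$. Every optimal topology misses a clade in each copy. By continuity, this remains true when all infinite lengths are made large and finite.

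For the last statement of the theorem, (i) gives $f^*\le\frac12\log(1+\epsilon n)+\log200$. Part (ii) and $f^*\ge0$ give $f^*\ge\frac12\log\big((1+\epsilon n)/401\big)$. ∎

*Short branches.—* Lemma 3 is already informative with $a=2$. Take $n=50$, $\epsilon=0.1$, and $f=0.05$. Then $\Lambda=3$ and $\rho\le0.36$. The left side of (11) is at least 4.32 and the right side is less than 3.92. This is the example mentioned in the Recommendations.

More generally, $a=2$ gives $\rho\le8\sigma f$. If $f\le1/8$, the left side of (11) is at least $\sigma\Lambda$ and the right side is at most $128\sigma f$. Hence $f^*(n,\epsilon)\ge\min\{1/8,\ \epsilon(n-5)/200\}$ for $n\ge6$.

### Estimation from Sequences under a Strict Molecular Clock

*The model.—* Let the species tree be ultrametric with a constant population size, and measure time in coalescent units. Any finite internal branch lengths can be realized in this way, by choosing the terminal branches. Each gene has $\ell$ independent Jukes–Cantor sites. Along every lineage, a site is redrawn uniformly from the four nucleotides at rate $\mu>0$.

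An estimator is *label-symmetric* if permuting the input sequences permutes its output distribution in the same way. Following Roch and Warnow (2015), a three-taxon estimator is *triplet-faithful* if, on every binary clock-like gene tree, the true triplet is strictly its most probable output. Their Corollary 1 gives this property, for every $\ell$, to clock-constrained maximum likelihood and to the rule that joins the pair at least Hamming distance. Ties are broken uniformly at random.

We first transfer Theorem 2 to gene trees estimated on all taxa.

**Corollary 1.** *Let $S$ and $\epsilon$ be as in Theorem 2(ii). Consider a label-symmetric estimator of rooted binary gene trees that converges to every binary clock-like gene tree as $\ell\to\infty$, such as UPGMA with random tie-breaking. Let each gene independently have rate $\kappa\mu$ with probability $\epsilon$, and rate $\mu$ otherwise. For all sufficiently large $\ell$ and all $0<\kappa\le\ell^{-2}$, MP-EST is positively misleading, while every method with triplet unanimity is consistent.*

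*Proof.* By dominated convergence, the triplet array of the genes with rate $\mu$ tends to $q_S$. The expected length of a gene tree is finite, so a slow gene has a substitution with probability $O(\kappa\ell)=O(1/\ell)$. On identical sequences, label symmetry gives every triplet probability $1/3$. The overall array thus tends to $p_{S,\epsilon}$, uniformly in $\kappa$. Continuity gives the first claim, and strict dominance of the triplets of $S$ in $p_{S,\epsilon}$ gives the second. ∎

When triplets are estimated separately, failure requires neither many taxa nor rate variation among genes. The next lemma shows that any departure from additivity is enough. Say that a triplet has *discordance* $u$ if its two alternatives each have probability $u/3$.

**Lemma 4.** *Let $u_1,u_2,u_3\in(0,1)$, with $u_3\ne u_1u_2$. Define an array $p$ on five taxa as follows:*

- *$12|3$ and $12|4$ have discordance $u_1$;*
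- *$13|5$, $14|5$, $23|5$, $24|5$, and $34|5$ have discordance $u_2$;*
- *$12|5$ has discordance $u_3$;*
- *the distributions on $\{1,3,4\}$ and $\{2,3,4\}$ are uniform.*

*Then $S_1=((((1,2),3),4),5)$ and $S_2=(((1,2),(3,4)),5)$ satisfy $M(S_1;p)\ne M(S_2;p)$.*

*Proof.* Maximize the score on the unresolved tree $(((1,2),3,4),5)$. Let $\omega_1,\omega_2$ be the fitted lengths above $\{1,2\}$ and $\{1,2,3,4\}$. They are finite because $p$ is positive. Let $r_i$ be the residual of the listed triplets with discordance $u_i$. Optimality gives

$$2r_1+r_3\le0,\qquad 5r_2+r_3\le0,\tag{12}$$

with equality in the first if $\omega_1>0$, and in the second if $\omega_2>0$. Also, $\omega_i=0$ implies $r_i>0$ for $i=1,2$.

The derivatives of the score for inserting the clades $\{1,2,3\}$ and $\{3,4\}$ are, respectively,

$$D_1=r_1+2r_2+r_3,\qquad D_2=r_2.$$

The sum of the left sides in (12) is $2D_1+D_2$. Hence $r_2>0$ implies $D_1<0<D_2$.

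If $r_2\le0$, then successively $\omega_2>0$, $r_3=-5r_2\ge0$, $r_1\le0$, and $\omega_1>0$. Both inequalities in (12) are then equalities. If $r_2$ were zero, all residuals would vanish and $u_3=e^{-\omega_1-\omega_2}=u_1u_2$. Thus $r_2<0$, and $D_2<0<D_1$.

In both cases the derivatives have opposite signs. On a fixed topology, the score is concave in the branch lengths. The resolution with negative derivative therefore has the same maximum as the unresolved tree, whereas the other has a larger maximum. ∎

With uninformative genes, a path of length $\omega$ has discordance $\epsilon+\sigma e^{-\omega}$. For two consecutive branches of lengths $f_1,f_2>0$, this gives

$$u_3-u_1u_2=\epsilon\sigma(1-e^{-f_1})(1-e^{-f_2})>0.$$

By Lemma 4 and continuity, every $0<\epsilon<1$ misleads MP-EST on some five-taxon tree. We now show that finite sequences have the same effect.

**Theorem 3** (Inconsistency at every sequence length). *Fix $\ell\ge1$ and $\mu>0$ in the clock model above, with the same rate for all genes. Estimate each triplet from its three sequences alone, using a label-symmetric, triplet-faithful estimator. There is a binary five-taxon species tree on which MP-EST, applied to the resulting triplet frequencies, is positively misleading. Every method with triplet unanimity is consistent on that tree.*

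*Proof.* Consider a three-taxon gene tree with coalescence times $x<y$. By symmetry, the two wrong outputs are equally likely. Let $1-s(x,y)$ be the discordance of the true triplet. Faithfulness gives $0<s(x,y)\le1$.

The function $s$ is a polynomial in $e^{-\mu x}$ and $e^{-\mu y}$. To see this, partition the leaves at one site into classes joined by paths with no redrawing event. Different classes receive independent uniform states. The sister pair is joined with probability $e^{-2\mu x}$, each other pair with probability $e^{-2\mu y}$, and all three leaves with probability $e^{-\mu(x+2y)}$. The five partition probabilities are affine functions of these numbers, so the probability of each alignment is a polynomial as claimed. As $x\to\infty$ the sequences become independent, and label symmetry gives $s(x,y)\to0$.

For $x\le t$, put

$$h(x,t)=\int_0^\infty e^{-y}s(x,t+y)\,dy,\qquad H(t)=h(t,t).$$

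Then $h$ is a polynomial in $e^{-\mu x}$ and $e^{-\mu t}$. The function $H$ is positive and tends to zero.

Now take a species triplet with divergence times $t_1\le t_2$. If the sister lineages do not coalesce before $t_2$, the three lineages are exchangeable and the output is uniform. The discordance of the species triplet is therefore

$$u(t_1,t_2)=1-\int_{t_1}^{t_2}e^{-(x-t_1)}h(x,t_2)\,dx.\tag{13}$$

This function is smooth, equals 1 when $t_1=t_2$, and lies in $(0,1)$ otherwise. In particular, the species tree's triplets are strictly dominant, which proves the last assertion of the theorem.

We claim that some $0<t_1<t_2<t_3$ satisfy

$$u(t_1,t_3)\ne u(t_1,t_2)\,u(t_2,t_3).\tag{14}$$

Suppose instead that equality always holds. By (13), $\partial_1u(t,t)=H(t)$ and $\partial_2u(t,t)=-H(t)$. Differentiating the assumed identity at coincident times gives

$$\partial_1u(t_1,t_2)=H(t_1)u(t_1,t_2),\qquad \partial_2u(t_1,t_2)=-H(t_2)u(t_1,t_2).\tag{15}$$

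Direct differentiation of (13) gives $\partial_1u=u-1+h$. Hence

$$\big(1-H(t_1)\big)\,u(t_1,t_2)=1-h(t_1,t_2).$$

Fix $t_1$ with $H(t_1)<1$. Then $u(t_1,t_2)$ is a nonzero polynomial in $\zeta=e^{-\mu t_2}$, and so is $H(t_2)$. The second equation of (15) becomes

$$\mu\zeta\,\frac{du}{d\zeta}=Hu.$$

Comparing degrees shows that $H$ is constant. This is impossible, since $H$ is positive and tends to zero. The claim follows.

Choose times satisfying (14). Let taxa 1 and 2 diverge at $t_1$, let $\{1,2\}$, 3, and 4 diverge together at $t_2$, and let taxon 5 diverge at $t_3$. The resulting array satisfies Lemma 4. Resolve the trichotomy as whichever of $S_1$ and $S_2$ has the smaller score. By continuity, when the new branch is short enough, this species tree is not optimal for its own triplet array. ∎
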